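# Lazy Projection Method for High-Accuracy Fixed-Support Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing, to high accuracy, the fixed-support doubly entropic Wasserstein barycenter of $K$ measures. The inputs have $m$ atoms, the barycenter has $n$ atoms, the costs are arbitrary numbers in $[0,1]$, and the inner and outer regularization parameters are $\eta,\tau\in(0,1]$. We give a randomized algorithm that reaches accuracy $\varepsilon$ in $\tilde O\big((1+\eta/\tau)K^2(n+m)^2\big)$ operations of exact real arithmetic. The hidden factor is polylogarithmic in the dimensions, $1/\varepsilon$, $1/\eta$ and $1/\tau$. For fixed $K$, $m=\Theta(n)$ and $\tau=\Omega(\eta)$, this is nearly linear in the size of the input. For the unregularized problem we obtain $\tilde O(K^2(n+m)^2)$ operations, whereas the best earlier bound we know for fixed $K\ge3$ and $m=n$ is $\tilde O(n^{5/2})$. We also show that replacing the factor $\eta/\tau$ by a polylogarithm would give a nearly linear-time solver for dense linear systems.

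## 1 Introduction

A Wasserstein barycenter [2] averages probability measures with respect to transport cost. Fix measures $\mu_1,\dots,\mu_K$ in the simplex $\Delta_m$, cost matrices $C_k\in[0,1]^{n\times m}$, and positive weights $w_k$ with sum one. The doubly entropic barycenter [7] with prior $\pi\in\Delta_n$ is the minimizer $v^\star$ of

$$
F(v)=\sum_{k=1}^K w_k\,\mathrm{OT}_{k,\eta}(v,\mu_k)+\tau\,\mathrm{KL}(v,\pi),\qquad v\in\Delta_n, \tag{1}
$$

where

$$
\mathrm{OT}_{k,\eta}(v,\mu_k)=\min\big\{\langle C_k,X\rangle+\eta\,\mathrm{KL}(X,v\mu_k^\top):\ X\ge0,\ X\mathbf 1=v,\ X^\top\mathbf 1=\mu_k\big\}.
$$

The choice $\tau=\eta$ is the classical entropic barycenter [3], and $\tau=\eta/2$ is the debiased one [7]. The choice $\eta=\tau=0$ is a linear program with about $Knm$ variables. Take $m=n$ in the following comparison.

The general bounds for first-order methods are polynomial in $1/\varepsilon$. For the linear program, iterative Bregman projections need $\tilde O(Kn^2/\varepsilon^2)$ operations [19], FastIBP needs $\tilde O(Kn^{7/3}/\varepsilon^{4/3})$ [21], and area convexity gives $\tilde O(Kn^2/\varepsilon)$ [11]. Pan et al. [25] seek high accuracy at small $\eta$ by a Newton method with sparsified transport matrices. It is fast in their experiments, but their iteration bound is exponential in $1/\eta$. They name ill-conditioning and dense transport matrices as its two limitations.

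Interior-point methods [13] have logarithmic dependence on $\varepsilon$. For fixed $K$, the method of Lee and Sidford [20] solves the linear program in $\tilde O(n^{5/2})$ operations, and we know of no better bound for $K\ge3$. The solver of [10] runs in matrix multiplication time in the number of variables, which here is of order $n^2$. Even one dense $n\times n$ factorization costs $n^{9/4+o(1)}$ with the best known matrix multiplication [24].

A single transport problem, in contrast, can be solved to high accuracy in $\tilde O(n^2)$ operations [4], and its entropic version in $n^{2+o(1)}$ [6]. Both results are network flow algorithms. Lin et al. [21] showed that the barycenter linear program is not a minimum-cost flow problem when $K,n\ge3$. This leaves the question of whether averaging three measures costs polynomially more than transporting one. We show that it does not, when cost is counted in arithmetic operations.

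**Contributions.**

- **Nearly linear complexity.** For arbitrary costs in $[0,1]$ and $\eta,\tau\in(0,1]$, we compute $v$ with $\mathrm{KL}(v^\star,v)\le\varepsilon$ in $\tilde O((1+\eta/\tau)K^2(n+m)^2)$ exact arithmetic operations, with high probability (Theorem 5.2). The unregularized problem takes $\tilde O(K^2(n+m)^2)$ (Corollary 5.3). Nothing is assumed about conditioning or about sparsity of the plans.
- **Lazy projections and expander scaling.** A first-order method reduces the duality gap while solving few linear systems and updating few transport entries. A scaling step then restores the conditions under which that method is fast.
- **The role of the outer regularization.** If the first bound held with only polylogarithmic dependence on $\eta/\tau$, even for $K=1$, then dense linear systems could be solved in nearly linear time (Proposition 5.4).

All proofs are in Appendix B.

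**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. Arithmetic on exact reals, comparisons, $\exp$, $\log$ and uniform random numbers each cost one operation. The symbol $\tilde O$ hides powers of the logarithms of the dimensions, of $1/\varepsilon$, $1/\eta$, $1/\tau$, and of the bound $\bar c$ introduced below. We take $\varepsilon\in(0,1/2)$, and "with high probability" means with probability at least $1-\varepsilon$. Atoms of zero mass are deleted, so $\mu_k>0$ and $\pi>0$.

## 2 Background

Section 2.1 recalls the dual of (1). Section 2.2 turns it into a regression problem on a graph, and Section 2.3 states the external routines that we use.

### 2.1 The Dual Problem

Following [25], for $\beta=(\beta_1,\dots,\beta_K)\in\mathbb R^{mK}$ put

$$
[\alpha_k(\beta_k)]_i=-\eta\log\sum_j[\mu_k]_j\,e^{([\beta_k]_j-[C_k]_{ij})/\eta},\qquad \Phi(\beta)=\sum_kw_k\alpha_k(\beta_k),
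$$

$$
\mathcal L(\beta)=-\sum_kw_k\langle\beta_k,\mu_k\rangle+\tau\log\sum_i\pi_ie^{-\Phi_i(\beta)/\tau},\qquad v(\beta)_i\propto\pi_ie^{-\Phi_i(\beta)/\tau}.
$$

The function $\mathcal L$ attains its minimum, and $\min F=-\min\mathcal L$ [25]. The semi-dual inequality $\mathrm{OT}_{k,\eta}(v,\mu_k)\ge\langle\alpha_k(\beta_k),v\rangle+\langle\beta_k,\mu_k\rangle$ gives

$$
F(v)\ge-\mathcal L(\beta)+\tau\,\mathrm{KL}(v,v(\beta))\qquad\text{for all }v,\beta. \tag{2}
$$

### 2.2 Formulation on a Graph

Let $A\in\mathbb R^{N\times d}$ be the incidence matrix of a graph, so that $(Ay)_e=y_i-y_j$ for $e=(i,j)$. Let $Y\subseteq\mathbb R^d$ be the range of a matrix $Z$ with $O(d)$ nonzero entries, and assume that $AZ$ has full column rank. A *graph problem* is

$$
\min_{y\in Y}\ f(y)=\sum_ef_e\big((Ay)_e\big). \tag{3}
$$

Here the graph is simple, and each $f_e$ is convex, $\bar c$-Lipschitz and computable in $O(1)$ operations. Some minimizer is assumed to satisfy $\|Ay^\star\|_\infty\le\bar c$, where $\bar c\ge2$. In our application the graph holds the dense costs and $Y$ holds the coupling between the measures.

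**Proposition 2.1.** *Let $\eta,\tau\in(0,1]$. A vector $v$ with $\mathrm{KL}(v^\star,v)\le\varepsilon$ can be obtained by solving $\lceil(1+\eta/\tau)\log(2/(\tau\varepsilon))\rceil$ graph problems to accuracy $\varepsilon\min(\eta,\tau)/4$. Each has $d=K(n+m)+n+1$ and $\bar c=6$, and needs $O(Knm)$ additional operations.*

A *regression problem* has $A$ and $Y$ as above, allows parallel edges, and has the form

$$
\min_{y\in Y}\ \mathcal E(y)=\sum_e\kappa_e|r_e(y)|,\qquad r(y)=Ay-c,\quad\kappa_e>0. \tag{4}
$$

**Proposition 2.2.** *A graph problem can be solved to accuracy $\varepsilon$ by $\tilde O(N)$ operations and $\tilde O(1)$ regression problems with $d$ vertices and maximum degree $\tilde O(d)$. In these, the numbers $\kappa_e$, $1/\kappa_e$, $|c_e|$ and the inverse accuracy are at most $(N\bar c/\varepsilon)^{O(1)}$.*

The first reduction is a Bregman proximal point iteration [5]. The second combines piecewise linear approximation [15] with iterative refinement [1].

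### 2.3 External Routines

**(R1) Repeated linear solves** [12, Theorem 2.1, Corollary 3.1, Appendix A]. Suppose a positive definite matrix of order at most $R$ can be applied in $O(R)$ operations. After $\tilde O(R^2)$ operations of randomized preprocessing, its inverse can be applied exactly in $\tilde O(R^{3/2})$ operations.

To read this from [12], pad the matrix to order $s^2$ and use block size $s=\lceil\sqrt R\rceil$. Its leading minors are positive, so the inverse factors as $\mathcal D\mathcal K\mathcal H^{-1}\mathcal K^\top\mathcal D$. Here $\mathcal D$ is a random diagonal matrix, and the block Krylov matrix $\mathcal K$ is applied by $O(s)$ matrix-vector products. The block Hankel matrix $\mathcal H$ is formed by $O(s^2)$ such products. Its inversion formula is computed in $\tilde O(s^4)$ operations and applied in $\tilde O(s^3)$.

**(R2) Expander decomposition** [27, Theorem 1.2]. Given $\varphi\in(0,1)$ and a graph with $N$ edges, loops allowed, one can partition the vertices in $\tilde O(N/\varphi)$ operations so that $\tilde O(\varphi N)$ edges join different parts. Every cut of a part contains at least $\varphi$ times as many edges as the smaller of the volumes of its two sides. Volumes are sums of degrees in the whole graph.

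**(R3) Undirected flow** [26, Theorem 3.3]. In an undirected graph with $N$ edges and polynomially bounded capacity ratios, a demand can be routed with at most twice the optimal congestion in $\tilde O(N)$ operations.

As usual, the logarithms in these randomized routines are taken with respect to a global size bound. This makes their total failure probability as small as we need.

## 3 The Lazy Projection Method

This section solves a normalized form of (4) to moderate accuracy. Section 3.1 defines the problem, and Section 3.2 gives the algorithm.

### 3.1 The Local Problem

Let $B$ be the incidence matrix of a directed multigraph with at most $R$ vertices and maximum degree $b$. Arc $a$ has capacity $\bar\chi_a>0$ and cost $\gamma_a\in\mathbb R$. Let $V$ be a subspace of vertex vectors, with orthogonal projector $P$. Define

$$
\phi_t(u)=\sum_a\bar\chi_a\big((Bu)_a-\gamma_a-t\big)_+ .
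$$

We assume that $\phi_0(0)\le R$, and that there are $u^\star\in V$ and $0\le\chi^\star\le\bar\chi$ with

$$
B^\top\chi^\star\perp V,\qquad\phi_0(u^\star)+\gamma^\top\chi^\star=0,\qquad\|u^\star\|_1+\|\chi^\star\|_1\le6R. \tag{5}
$$

Thus an optimal primal-dual pair has $\ell_1$ norm comparable to the bound on the number of vertices. Given $\delta\in(0,1/4)$, we want $u\in V$, $\lambda\perp V$ and $0\le\chi\le\bar\chi$ such that

$$
\|B^\top\chi-\lambda\|_\infty\le\delta,\qquad\phi_\delta(u)+\gamma^\top\chi\le\delta R. \tag{6}
$$

As in Douglas–Rachford splitting [22], the subspace enters through the reflection $U=2P-I$. For $z=(\chi,p,q)$, where $p$ and $q$ are vertex vectors, let

$$
G(z)=\Big(\gamma-B(p-B^\top\chi),\ \ \tfrac12(p-Uq),\ \ \tfrac12(q-p)+B^\top\chi\Big).
$$

Write $g(z)=(g_p,g_q)$ for the last two blocks.

### 3.2 The Proposed Algorithm

Algorithm 1 builds on the stochastic extragradient method in dual variables [16, 23]. Each coordinate $l$ of $z$ has a state $\zeta_l$ and a convex function $\psi_l$. For the coordinates of $p$ and $q$ we take $\psi_l=\cosh$, as in [14]. For arcs we take

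$$
\psi_a(\zeta)=\int_{-\infty}^{\zeta}\min(\bar\chi_a,\iota e^t)\,dt,\qquad\iota=1/(Rb).
$$

The method runs for about $R$ iterations, so it cannot afford to apply $P$ in each of them. Instead it keeps a set $S$ of *released* vertices. All arcs, and the coordinates $p_i,q_i$ with $i\in S$, are *live*. The other coordinates are *frozen*. We define $z(\zeta)_l=\psi_l'(\zeta_l)$ on live coordinates, and $z(\zeta)_l=\sinh\hat\zeta_l$ on frozen ones, where $\hat\zeta$ is a stored copy of their state. Between updates of $\hat\zeta$, only the block $U_{SS}$ has to be applied.

The estimate $\tilde G(z)$ replaces $B^\top\chi$ by an unbiased estimate $\tilde\lambda$ built from $s$ freshly sampled arcs. Appendix B.3 describes the sampler. With $\ell=\log(3Rb)$ and large absolute constants $c_1,\dots,c_4$, the parameters are

$$
M=c_1R\ell,\quad\theta=\frac{c_2\ell}{\delta},\quad T=\lceil c_3\theta M\rceil,\quad h=\frac\theta T,\quad s=\Big\lceil\frac{c_4\theta M^3}{R^2}\Big\rceil,\quad\Lambda=\sqrt{R/\theta}.
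$$

> **Algorithm 1: Lazy projection method**
>
> 1. Set $\zeta=0$, $\hat\zeta=0$ and $S=\emptyset$. If $\Lambda<2$, put all vertices in $S$ instead.
> 2. For $t=1,\dots,T$:
>    - Set $z_t=z(\zeta)$, $\zeta'=\zeta-h\tilde G(z_t)$ and $z_t'=z(\zeta')$.
>    - Update $\zeta\leftarrow\zeta-h\tilde G(z_t')$.
>    - If the frozen part of $\zeta$ is at Euclidean distance at least $1$ from $\hat\zeta$, *refresh* as follows. Add to $S$ each $i\notin S$ with $\max(\cosh\zeta_{p_i},\cosh\zeta_{q_i})\ge\Lambda$, and reset these two states to zero. Then copy the remaining frozen part of $\zeta$ to $\hat\zeta$.
> 3. Let $(\chi^{\rm av},p^{\rm av},q^{\rm av})$ be the average of the $z_t'$. Output $u=Pq^{\rm av}$, $\lambda=(P-I)q^{\rm av}$, and a sampled estimate $\chi$ of $\chi^{\rm av}$.

**Theorem 3.1.** *Assume $\phi_0(0)\le R$ and (5). With probability at least $4/5$, Algorithm 1 achieves (6) using $\tilde O(\sqrt{R/\delta})$ applications of $P$ and $\tilde O(R(R+b)\delta^{-O(1)})$ other operations.*

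One potential of size $\tilde O(R)$ pays for both refreshes and releases, each at a price of about $\sqrt R$. The same potential bounds the total $\ell_1$ movement of the vertex variables by $\tilde O(R/\delta)$. The sampler rereads the arcs at a vertex only after that vertex has moved by one unit, which gives the term $Rb$.

Condition (6) can be checked in one pass over the arcs. Stopping runs that exceed the budget and repeating them therefore gives success with high probability.

## 4 The Scaling Method

We now show how to keep (5) valid while the duality gap shrinks. Section 4.1 introduces the invariant, and Section 4.2 maintains it.

### 4.1 Certificates

Call $(y,x)$ *feasible* for (4) if $y\in Y$, $|x_e|\le\kappa_e$ for all $e$, and $A^\top x\perp Y$. For *widths* $\sigma\in\mathbb R_+^N$ define

$$
\mathrm{gap}_\sigma(y,x)=\sum_e\big(\kappa_e\max(|r_e|,\sigma_e)-x_er_e\big)=\sum_e\kappa_e\max(|r_e|,\sigma_e)+\langle c,x\rangle,
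$$

where $r=r(y)$. Each term of the first sum is nonnegative. The second expression shows that $\mathrm{gap}_\sigma(y,x)$ is jointly convex in $(y,x,\sigma)$. The usual duality gap is $\mathrm{gap}_0$, and it vanishes at an optimal pair.

**Definition 4.1.** A *$(\Gamma,R)$-certificate* consists of a feasible pair $(y,x)$ and a partition of the edges into clusters $H$. Each cluster has a vertex set $\mathcal V_H$ and a width $\sigma_H>0$ shared by its edges. We require $\mathrm{gap}_\sigma(y,x)\le\Gamma$, $\sum_H|\mathcal V_H|\le R$, and

$$
\sigma_H\sum_{e\in\partial_HI}(\kappa_e-|x_e|)\ \ge\ \frac\Gamma R\,\min\big(|I|,|\mathcal V_H\setminus I|\big)\qquad\text{for all }H\text{ and }I\subseteq\mathcal V_H. \tag{7}
$$

Here $\partial_HI$ is the set of edges of $H$ with exactly one endpoint in $I$.

Condition (7) says that the unused capacity in each cluster forms an expander. It takes the place of the centrality condition of an interior-point method.

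**Proposition 4.2.** *Given a $(\Gamma,R)$-certificate with $R\ge d$ for a regression problem of maximum degree $b$, and $\delta\in(0,1/4)$, one can compute a feasible pair with $\mathrm{gap}_0\le13\delta\Gamma$ in $\tilde O(R(R+b)\delta^{-O(1)})$ operations, with high probability.*

### 4.2 The Proposed Algorithm

Suppose that $\kappa_e\in[1/\bar c,\bar c]$ and $|c_e|\le\bar c$. Set $\Gamma_0=2N\bar c^2$ and $J=\lfloor\log_2N\rfloor+1$. Let the integer $L$ be a large constant multiple of $\log(N\bar c/\varepsilon)$. Choose $\varphi=1/\tilde O(1)$ so that (R2) cuts at most one eighth of the edges. Finally put

$$
R=32J^2L(L+1)d/\varphi=\tilde O(d).
$$

Algorithm 2 builds the next certificate in rounds. Each round spreads a fixed budget $\Omega$ over the edges that have no new cluster yet. The budget pays for a piecewise linear imitation of a logarithmic barrier on those edges.

> **Algorithm 2: One scaling step**
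>
> **Input:** a $(\Gamma,R)$-certificate. Set $\Omega=\Gamma/(2L+2)$, and let $E'$ be the set of all edges.
>
> While $E'\ne\emptyset$:
>
> 1. Put $\omega=\Omega/|E'|$. In the original instance, split each $e\in E'$ into $2L+1$ parallel copies. For $l=1,\dots,L$, let $\xi_l=2^{-l}\kappa_e$ and $s_l=\omega/\xi_l$, and create two copies with weight $\xi_l/2$ and offsets $c_e\pm s_l$. The last copy has weight $\xi_L$ and offset $c_e$.
> 2. Starting from the input certificate, solve the split instance to gap at most $\Omega/16$ by Proposition 4.2. Add up the flows on the copies of each edge to get $(y',x')$.
> 3. Call $e\in E'$ *good* if its copies contribute at most $\omega/4$ to that gap. For good $e$, take the least $l$ with $|r_e(y')|\le s_l/2$. Let $\sigma_e'$ be the largest power of two that is at most $s_l/4$.
> 4. For each width, form the graph of good edges with that width. Add $\lfloor|E'|/(2Ld)\rfloor$ loops at each non-isolated vertex and apply (R2). The edges inside each part, loops excluded, form a new cluster.
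> 5. Set $\sigma_e'=0$ on all edges not clustered in this round, and record $(y',x',\sigma')$. Remove the clustered edges from $E'$.
>
> **Output:** the average of the recorded triples, together with all new clusters.

**Proposition 4.3.** *If $\varepsilon<\Gamma\le\Gamma_0$, then with high probability Algorithm 2 ends within $J$ rounds and returns a $(\Gamma/2,R)$-certificate. It uses $\tilde O(d(d+b))$ operations. A $(\Gamma_0,R)$-certificate can be built within the same bound.*

Expander decompositions were used for dense transport in [4], where they support the data structures of an interior-point method. Alternating a projection-based procedure with rescaling goes back to Chubanov [8], and treating a few coordinates by low-rank corrections goes back to Karmarkar [17]. The halving of $E'$ resembles the repeated halving in [9].

## 5 Theoretical Analysis

Repeating Algorithm 2 gives a result for every graph problem.

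**Theorem 5.1.** *A graph problem (3), under the assumptions of Section 2.2, can be solved to additive accuracy $\varepsilon$ in $\tilde O(d^2)$ exact arithmetic operations, with high probability.*

Our main result follows by Proposition 2.1.

**Theorem 5.2.** *Let $C_k\in[0,1]^{n\times m}$ and $\eta,\tau\in(0,1]$. A randomized algorithm returns $v\in\Delta_n$ with $\mathrm{KL}(v^\star,v)\le\varepsilon$, with high probability, using*

$$
\tilde O\big((1+\eta/\tau)\,K^2(n+m)^2\big)
$$

*exact arithmetic operations.*

The bound does not involve the smallest entries of $\mu_k$, $\pi$ or $w$. For $\tau=\eta$ and $\tau=\eta/2$ it depends on $\eta$ only through logarithms, so we may take $\eta$ very small.

**Corollary 5.3.** *Let $C_k\in[0,1]^{n\times m}$, and let $F_0$ be the objective (1) with $\eta=\tau=0$. A vector $v\in\Delta_n$ with $F_0(v)\le\min F_0+\varepsilon$ can be computed in $\tilde O(K^2(n+m)^2)$ exact arithmetic operations, with high probability.*

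When $\tau$ is much smaller than $\eta$, problem (1) contains dense linear algebra.

**Proposition 5.4.** *Let $\mathsf M\in[-1,1]^{r\times r}$, and suppose that $\mathsf Mx=\mathsf b$ has a solution with $\|x\|_1\le1$. In $O(r^2)$ operations one can build an instance of (1) with $K=1$, $\eta=1$ and $n=m=2r$ that has the following property. For any $\tau>0$, every $v$ with $\mathrm{KL}(v^\star,v)\le\varepsilon$ yields, in $O(r)$ operations, a vector $x(v)$ with*

$$
\|\mathsf Mx(v)-\mathsf b\|_1\le3r\Big(\sqrt{2\tau\log(2r)}+\sqrt{2\varepsilon}\Big).
$$

Polylogarithmic dependence on $\eta/\tau$ in Theorem 5.2 would therefore solve all such systems to high accuracy in $\tilde O(r^2)$ operations.

## 6 Conclusion

In exact arithmetic, a high-accuracy barycenter of a fixed number of measures has the same $\tilde O((n+m)^2)$ bound as a single dense transport problem. This holds without regularization and whenever $\tau=\Omega(\eta)$. In that range, neither ill-conditioning nor dense transport matrices force a polynomial loss. Appendix A lists what remains open.

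## A Limitations

Our bounds count operations on exact reals. Routine (R1) can require long numbers, and we make no claim about bit complexity. A bound of order $R^2$ in bit operations is now known for a single sparse system [18], but we need about $\sqrt R$ adaptive solves at that total cost.

The dependence on $K$ is quadratic, so the bound is nearly linear in the input only for polylogarithmic $K$ and comparable $m$ and $n$. The hidden logarithmic powers are large, and the method has not been implemented. It is a different algorithm from the Newton methods of [25], and it gives no new bound for them.

## B Proofs of Theoretical Results

### B.1 Proof of Proposition 2.1

Let $\delta=\varepsilon\min(\eta,\tau)/4$ and $\tau'=\tau+\eta$.

**Step 1: Proximal iteration.** Start from $v^0=\pi$, and let $F^t=F+\eta\,\mathrm{KL}(\cdot,v^t)$. Up to a constant, $F^t$ is the objective (1) with outer parameter $\tau'$ and prior $\pi'\propto\pi^{\tau/\tau'}(v^t)^{\eta/\tau'}$. Let $\mathcal L'$ and $v'(\cdot)$ be the corresponding objects from Section 2.1. Take a $\delta$-minimizer $\beta$ of $\mathcal L'$, and set $v^{t+1}=v'(\beta)$.

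By (2), $F^t(v^\star)\ge\min F^t-\delta+\tau'\mathrm{KL}(v^\star,v^{t+1})$. Since $\min F^t\ge F(v^\star)$,

$$
\tau'\,\mathrm{KL}(v^\star,v^{t+1})\le\eta\,\mathrm{KL}(v^\star,v^t)+\delta.
$$

Also $\tau\,\mathrm{KL}(v^\star,\pi)\le F(v^\star)\le F(\pi)\le1$. Hence $\mathrm{KL}(v^\star,v^t)\le(e^{-t\tau/\tau'}+\delta)/\tau$, which is at most $\varepsilon$ after the stated number of steps.

**Step 2: A separable form of $\mathcal L'$.** Introduce free variables $\alpha_k\in\mathbb R^n$, and let

$$
\mathcal J(\alpha,\beta)=\sum_kw_k\Big[\eta\sum_{i,j}\pi_i'[\mu_k]_je^{([\alpha_k]_i+[\beta_k]_j-[C_k]_{ij})/\eta}-\langle\beta_k,\mu_k\rangle\Big]+\tau\sum_i\pi_i'e^{-\sum_kw_k[\alpha_k]_i/\tau}.
$$

Write $\alpha_k=\alpha_k(\beta_k)+a_k$. By the weighted AM–GM inequality, the exponential terms with index $i$ satisfy

$$
\pi_i'\Big(\eta\sum_kw_ke^{[a_k]_i/\eta}+\tau e^{-(\Phi_i+\sum_kw_k[a_k]_i)/\tau}\Big)\ge\tau'\pi_i'e^{-\Phi_i/\tau'},
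$$

with equality at $a_k=-\eta\Phi/\tau'$. Put $\Sigma=\sum_i\pi_i'e^{-\Phi_i/\tau'}$. From $\Sigma\ge1+\log\Sigma$ we get $\mathcal J(\alpha,\beta)\ge\mathcal L'(\beta)+\tau'$. Equality holds if $a_k$ is as above and $\Sigma=1$.

At a minimizer of $\mathcal L'$, stationarity reads

$$
[\beta_k]_j=-\eta\log\sum_iv'(\beta)_i\,e^{([\alpha_k(\beta_k)]_i-[C_k]_{ij})/\eta}.
$$

So the entries of each $\beta_k$ differ by at most $1$. Adding a constant to a block does not change $\mathcal L'$. First shift each $\beta_k$ into $[0,1]^m$, which gives $\|\Phi\|_\infty\le1$. Then add to all blocks the common constant in $[-1,1]$ that makes $\Sigma=1$.

This produces a minimizer of $\mathcal J$ with $\|\beta\|_\infty\le2$ and $\|\alpha\|_\infty\le4$. It also shows that $\min\mathcal J=\min\mathcal L'+\tau'$. The $\beta$-part of a $\delta$-minimizer of $\mathcal J$ is therefore a $\delta$-minimizer of $\mathcal L'$.

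**Step 3: The graph problem.** Take one vertex for each of the quantities $[\alpha_k]_i$, $-[\beta_k]_j$ and $\sum_kw_k[\alpha_k]_i$, and a ground vertex with value $0$. This defines $Z$, with $O(d)$ nonzeros. Each term of $\mathcal J$ is a convex function of the difference along one edge. The edges to the ground determine $\beta$, and the transport edges then determine $\alpha$, so $AZ$ has full column rank. At the minimizer of Step 2, all edge differences are at most $6$ in absolute value.

At that minimizer, each exponential term with index $i$ has absolute slope $x\le v'(\beta)_i\le1$. Continue every exponential linearly beyond the point where its absolute slope is $2$. The terms become $2$-Lipschitz, and the minimizer remains one.

The excess objective value at any point is the sum of the Bregman divergences of the terms from the minimizer. A term evaluated on its linear part contributes at least

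$$
\min(\eta,\tau)\big(2-x-x\log(2/x)\big)\ge(1-\log2)\min(\eta,\tau)>\delta.
$$

So a $\delta$-minimizer of the modified function uses no linear part, and it is a $\delta$-minimizer of $\mathcal J$. ∎

### B.2 Proof of Proposition 2.2

Redefine each $f_e$ outside $[-\bar c,\bar c]$ by continuing it with slope $-\bar c$ on the left and $\bar c$ on the right. This keeps it convex, does not decrease it, and leaves $f(y^\star)$ unchanged. It is thus enough to minimize the new $f$. Now $f_e(t)\ge f_e(0)-2\bar c^2+\bar c|t|$, so $\|Ay\|_1=O(N\bar c)$ whenever $f(y)\le f(0)+1$.

Given such a $y$, put $t=Ay$ and $t^\star=Ay^\star$, and fix a small $\delta>0$. Let $\tilde f_e$ equal $f_e$ outside $[-\bar c,\bar c]$. Inside, let it interpolate $f_e$ linearly between the nodes $\pm\bar c$, $t_e$ and $t_e\pm2^l\delta$, $l\ge0$, that lie in the interval. Then $\tilde f_e\ge f_e$ is convex and $\bar c$-Lipschitz. It equals a constant plus $O(\log(\bar c/\delta))$ terms $\kappa|\cdot-c|$, with $0\le\kappa\le\bar c$ and $|c|\le\bar c$. We claim that

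$$
\tilde f_e\big((t_e+t_e^\star)/2\big)\le\tfrac12\big(f_e(t_e)+f_e(t_e^\star)\big)+\bar c\delta.
$$

If $|t_e^\star-t_e|<\delta$, this follows from the Lipschitz bounds. Otherwise some point $t_e\pm2^l\delta$ lies between the midpoint and $t_e^\star$. The two functions agree at that point and at $t_e$, and their convexity gives the claim.

Add $\delta$ to every weight $\kappa$. At $(y+y^\star)/2$ this increases the objective by $O(\delta N\bar c\log(\bar c/\delta))$. Take $\delta=(\varepsilon/(N\bar c))^{O(1)}$ small enough, and let $y^+$ be a $\delta$-minimizer of the resulting regression problem. Then

$$
f(y^+)-f(y^\star)\le\tfrac12\big(f(y)-f(y^\star)\big)+\varepsilon/4.
$$

Start from $y=0$, where the error is at most $N\bar c^2$. The condition $f(y)\le f(0)+1$ persists, and $O(\log(N\bar c/\varepsilon))$ repetitions suffice. ∎

### B.3 Proof of Theorem 3.1

In Steps 1–5, the constants hidden in $O(\cdot)$ do not depend on $c_1,\dots,c_4$, provided these are large.

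**Step 1: Monotonicity.** Since $U$ is orthogonal, expanding both sides gives

$$
\langle G(z),z\rangle=\gamma^\top\chi+\|g(z)\|^2. \tag{8}
$$

Let $z^\star=(\chi^\star,\,u^\star+B^\top\chi^\star,\,u^\star-B^\top\chi^\star)$. Then $\|z^\star\|_1=O(R)$ and $G(z^\star)=(\gamma-Bu^\star,0,0)$. For $0\le\chi\le\bar\chi$, assumption (5) gives

$$
\langle Bu^\star-\gamma,\chi\rangle\le\phi_0(u^\star)=\langle Bu^\star-\gamma,\chi^\star\rangle.
$$

So $\langle G(z^\star),z-z^\star\rangle\ge0$. Applying (8) to the linear part of $G$ at $z-z^\star$, we obtain

$$
\langle G(z),z-z^\star\rangle\ge\|g(z)\|^2. \tag{9}
$$

The linear part of $G$ has bounded entries, so $\|G(z)-G(z')\|_\infty=O(\|z-z'\|_1)$.

**Step 2: The sampler.** After $t$ iterations the arc states are $\zeta_a=(By)_a-th\gamma_a$. Here the vertex vector $y$ is $h$ times the sum of the vectors $p-\tilde\lambda$ used in the updates. We store only $y$, so any single $\chi_a$ can be evaluated in $O(1)$ operations.

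Keep a copy $\hat y$, and reset $\hat y_i$ to $y_i$ whenever they differ by more than $1$. Put $\underline\chi_a=(\delta/8)\min(\bar\chi_a,\iota)$. Let $\hat\chi_a$ be the least number of the form $2^j\underline\chi_a$, with integer $j\ge0$, that is at least $\psi_a'((B\hat y)_a-th\gamma_a+2)$. Then

$$
\chi_a\le\hat\chi_a\le\max(\underline\chi_a,\,2e^4\chi_a). \tag{10}
$$

Draw $s$ arcs independently with probabilities proportional to $\hat\chi_a$. Let $\tilde\lambda$ be the average of $\|\hat\chi\|_1(\chi_a/\hat\chi_a)B_{a\cdot}^\top$ over the sample. Conditionally on the past, the error $\nu=\tilde\lambda-B^\top\chi$ satisfies

$$
\mathbb E\nu=0,\qquad\|\nu\|_1=O(\|\chi\|_1+1),\qquad\mathbb E\|\nu\|^2=O\big((\|\chi\|_1+1)^2/s\big).
$$

Also $\tilde G(z)-G(z)=(B\nu,0,\nu)$. A second copy of this structure serves the intermediate states $\zeta'$. Write $\nu_t$ and $\nu_t'$ for the errors at $z_t$ and $z_t'$.

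**Step 3: One iteration.** Define the potential and the mass by

$$
\Psi(\zeta)=\sum_l\psi_l(\zeta_l),\qquad\mathcal N(\zeta)=\sum_a\psi_a'(\zeta_a)+\sum_i(\cosh\zeta_{p_i}+\cosh\zeta_{q_i}).
$$

Both are at most $2R+1$ initially. Let $t^\ast$ be the first iteration that ends with $\mathcal N>M$, or $T$ if there is none. Consider an iteration $t\le t^\ast$, and drop the index $t$.

The frozen states are within $1$ of $\hat\zeta$, so $\|z\|_1\le eM$. Since $h\le1/(c_3M)$, every state moves by at most $1$ from $\zeta$ to $\zeta'$, apart from the drift $-h\gamma_a$ on arcs. The arcs with $\gamma_a<-1$ have total capacity at most $\phi_0(0)\le R$. On all other arcs the state increases by at most $2$.

For a live coordinate $l$, let $m_l$ be the maximum of its term in $\mathcal N$ on the segment between $\zeta_l$ and $\zeta_l'$. We have shown that $\sum_lm_l=O(M)$, and hence $\|z'\|_1=O(M)$. Moreover $\psi_l''\le m_l$ on that segment, and $\psi_l''\le em_l$ within distance $1$ of it.

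Let $\zeta^+=\zeta-h\tilde G(z')$. For large $c_3$,

$$
\|\zeta^+-\zeta'\|_\infty\le O(h)\big(\|z-z'\|_1+\|\nu\|+\|\nu'\|\big)\le1,\qquad h\|\tilde g(z')\|\le1.
$$

Let $\Psi_{\rm live}$ be the live part of $\Psi$, and let $D$ be its Bregman divergence. Then

$$
D(\zeta^+,\zeta')\le O(M)\|\zeta^+-\zeta'\|_\infty^2,\qquad D(\zeta,\zeta')\ge\sum_l\frac{(z_l-z_l')^2}{2m_l}\ge\frac{\|z-z'\|_1^2}{O(M)}.
$$

The last step is Cauchy–Schwarz, together with the fact that $z$ and $z'$ agree on frozen coordinates. For large $c_3$, the three-point identity now gives

$$
\begin{aligned}
\Psi_{\rm live}(\zeta^+)-\Psi_{\rm live}(\zeta)&=\langle z',\zeta^+-\zeta\rangle_{\rm live}+D(\zeta^+,\zeta')-D(\zeta,\zeta')\\
&\le-h\langle\tilde G(z'),z'\rangle_{\rm live}+h\big(\|\nu\|^2+\|\nu'\|^2\big).
\end{aligned}
$$

An *epoch* is a run of iterations between refreshes. During an epoch the frozen states move by at most $2$ in Euclidean norm, starting from a point where every $\cosh\hat\zeta_l<\Lambda$. By Taylor's formula, the frozen part of $\Psi$ increases over a complete or partial epoch by at most

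$$
-h\sum_{t\text{ in the epoch}}\langle\tilde G(z_t'),z_t'\rangle_{\rm frozen}+O(\Lambda).
$$

Each release lowers $\Psi$ by at least $\Lambda-1$. If $\Lambda<2$, there are no frozen coordinates and $|S|\le R\le2\sqrt{\theta R}$. In that case the terms involving $\Lambda$ below are omitted.

**Step 4: Summation.** From now on, sums run over $t\le t^\ast$, and $\zeta$ is the state after iteration $t^\ast$. For large $c_4$, with probability at least $9/10$,

$$
h\sum\big(\|\nu_t\|^2+\|\nu_t'\|^2\big)\le R,\qquad\Big|h\sum\langle\nu_t',B^\top\chi_t'+q_t'\rangle\Big|\le R,\qquad\Big\|h\sum\nu_t'\Big\|\le1. \tag{11}
$$

Indeed, the first quantity has mean $O(\theta M^2/s)$. The other two are stopped martingales with second moments $O(\theta M^3/s)$ and $O(\theta M/s)$. Markov's inequality gives the claim. Assume (11) from here on.

Let $Q$ be the number of refreshes, and put $\mathcal G=h\sum\|g(z_t')\|^2$. Each refresh requires a movement of at least $1$, so

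$$
Q\le h\sum\|\tilde g(z_t')\|\le\sqrt{2\theta(\mathcal G+R)}. \tag{12}
$$

Since $\Lambda^2\theta=R$, the total epoch error $O(\Lambda(Q+1))$ is at most $\mathcal G/2+O(R)$. Adding up the bounds of Step 3 and using (11),

$$
\Psi(\zeta)+(\Lambda-1)|S|\le-h\sum\langle G(z_t'),z_t'\rangle+\mathcal G/2+O(R). \tag{13}
$$

**Step 5: The mass stays bounded.** Let $\zeta^\circ$ collect the values discarded at releases. Each coordinate is reset at most once, so $\|\zeta^\circ\|_\infty=O(\ell)$. Also

$$
\zeta+\zeta^\circ=-h\sum\tilde G(z_t'). \tag{14}
$$

Combining (9), (11), (13) and (14) gives

$$
\Psi(\zeta)-\langle\zeta,z^\star\rangle+(\Lambda-1)|S|+\mathcal G/2=O(R\ell).
$$

For an arc we have

$$
\psi_a(\zeta_a)-\zeta_a\chi_a^\star\ge\psi_a'(\zeta_a)-\chi_a^\star\log\big(\psi_a'(\zeta_a)/\iota\big).
$$

This is an equality until $\psi_a'$ reaches $\bar\chi_a$. After that the right side is constant and the left side is nondecreasing. For the other coordinates, $|\zeta_l|\le\log(2\cosh\zeta_l)$. Therefore

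$$
\Psi(\zeta)-\langle\zeta,z^\star\rangle\ge\mathcal N-O(R)\log(2\mathcal N/\iota)\ge\mathcal N/2-O(R\ell).
$$

It follows that $\mathcal N+\Lambda|S|+\mathcal G=O(R\ell)$. For large $c_1$ this gives $\mathcal N\le M$, so $t^\ast=T$. With (12), it also gives

$$
Q+|S|=O(\ell\sqrt{\theta R}). \tag{15}
$$

**Step 6: Accuracy of the averages.** Let $\tilde g^{\rm av}$ and $\tilde\lambda^{\rm av}$ be the averages of the estimates at the points $z_t'$, and put $u^{\rm av}=p^{\rm av}-\tilde\lambda^{\rm av}$. By (14) and $\mathcal N\le M$, we have $\|\tilde g^{\rm av}\|_\infty=O(\ell/\theta)$. The definition of $g$ gives

$$
u^{\rm av}-u=\tilde g_p^{\rm av}-\tilde g_q^{\rm av},\qquad\tilde\lambda^{\rm av}-\lambda=\tilde g_p^{\rm av}+\tilde g_q^{\rm av}.
$$

By (11), $\|B^\top\chi^{\rm av}-\tilde\lambda^{\rm av}\|\le1/\theta$.

Next, (8) and (13) give $\sum_a\psi_a(\zeta_a)+\theta\gamma^\top\chi^{\rm av}\le O(R)$, where $\zeta_a=\theta((Bu^{\rm av})_a-\gamma_a)$. Put $\ell'=\log(M/\iota)=O(\ell)$. If $\zeta_a>\ell'$, then $\mathcal N\le M$ forces $\bar\chi_a\le M$, so $\psi_a'=\bar\chi_a$ on $[\ell',\zeta_a]$. Hence $\psi_a(\zeta_a)\ge\bar\chi_a(\zeta_a-\ell')_+$ for every arc, and

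$$
\phi_{\ell'/\theta}(u^{\rm av})+\gamma^\top\chi^{\rm av}\le O(R/\theta).
$$

Choosing $c_2$ large after $c_1$, we conclude that

$$
\|B^\top\chi^{\rm av}-\lambda\|_\infty\le\delta/2,\qquad\phi_\delta(u)+\gamma^\top\chi^{\rm av}\le\delta R/2. \tag{16}
$$

**Step 7: Cost of the iterations.** The vector $y$ of Step 2 moves by $O(hM)=O(1)$ in $\ell_1$ per iteration. So there are $O(T)$ resets of coordinates of $\hat y$, each affecting at most $b$ arcs. Between resets of its endpoints, $\hat\chi_a$ is monotone in $t$ and takes $O(\log(M/(\delta\iota)))$ values. The time of its next change is found by binary search and kept in a queue. There are thus $\tilde O(Tb)$ changes in all. A binary tree of partial sums supports each change and each sample in logarithmic time. The same holds for the second copy of the sampler.

Let $\bar S$ be the complement of $S$, and extend restricted vectors by zero. At a refresh we compute the columns of $U$ for the newly released vertices. We also compute $Uq_{\bar S}$, $k=(p-Uq_{\bar S})_{\bar S}$ and $Uk$. The live part of $g_p$ then costs $O(|S|^2)$ operations, and all of $\tilde g_q$ costs $\tilde O(R+s)$.

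The frozen $p$-states are kept implicitly. Suppose $j$ iterations of an epoch have passed, and let $e_S$ be the sum of the vectors $(q_t')_S$ over them. These states have then changed by $-\frac h2(jk-U_{\bar SS}e_S)$. Because $U$ is symmetric and orthogonal,

$$
\|jk-U_{\bar SS}e_S\|^2=j^2\|k\|^2-2j\langle(Uk)_S,e_S\rangle+\|e_S\|^2-\|U_{SS}e_S\|^2.
$$

The refresh test is therefore evaluated exactly in $O(R+|S|^2)$ operations. At a refresh, one more application of $U$ recovers the states themselves. In total we use $O(Q+|S|+1)$ applications of $P$ and $\tilde O(T(R+s+|S|^2+b))$ other operations. By (15), these are within the stated bounds.

**Step 8: Recovering the flow.** Store the $T$ vertex vectors of the intermediate states, so that any $\chi_{t,a}'$ can be evaluated afterwards. For each arc, split $\{1,\dots,T\}$ into maximal intervals $I$ on which its bound $\hat\chi_a$ in the second sampler is constant. There are $\tilde O(Tb)$ intervals in all. Put $m_I=T^{-1}\sum_{t\in I}\chi_{t,a}'$, so that $\chi_a^{\rm av}$ is the sum of its $m_I$.

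Drop the intervals with $\hat\chi_a=\underline\chi_a$. This changes each entry of $B^\top\chi^{\rm av}$ by at most $\delta/8$. It raises the cost by at most $\delta\phi_0(0)/8\le\delta R/8$.

On every other interval, (10) shows that $\hat m_I=|I|\hat\chi_a/T$ is within a constant factor of $m_I$. Estimate $m_I$ from $n_I=\lceil c_5\delta^{-2}(1+M\hat m_I)\rceil$ independent uniform times in $I$. These estimates are unbiased and have variance $O(m_I^2/n_I)$. Each lies in $[0,|I|\bar\chi_a/T]$, so their sums form a vector $0\le\chi\le\bar\chi$.

Since $\sum_Im_I=O(M)$, the total variance of $B^\top\chi$ is $O(\delta^2/c_5)$. By (16),

$$
\sum_a|\gamma_a|\chi_a^{\rm av}\le\gamma^\top\chi^{\rm av}+2\phi_0(0)\le3R,
$$

so the variance of $\gamma^\top\chi$ is $O(\delta^2R^2/c_5)$. For a large constant $c_5$, Chebyshev's inequality and (16) give (6) with probability at least $9/10$. This step costs $\tilde O(\delta^{-2}(Tb+M^2))$ operations. ∎

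### B.4 Proof of Proposition 4.2

Let $\rho=\Gamma/R$, $r=r(y)$ and $\xi_e=\kappa_e-|x_e|$.

**Step 1: The local problem.** Give each cluster its own copies $(H,i)$ of its vertices. Let $V$ consist of all vectors

$$
u_{H,i}=(y_i'-y_i-t_H)/\sigma_H,\qquad y'\in Y,\ t_H\in\mathbb R.
$$

Each edge $e$ gives a forward arc $e^+$ and a backward arc $e^-$ inside its cluster, with

$$
\bar\chi_{e^\pm}=\sigma_e(\kappa_e\mp x_e)/\rho,\qquad\gamma_{e^\pm}=\mp r_e/\sigma_e.
$$

Arcs of capacity zero are omitted. A vector $0\le\chi\le\bar\chi$ defines $x_e'=x_e+\rho(\chi_{e^+}-\chi_{e^-})/\sigma_e\in[-\kappa_e,\kappa_e]$.

For $u\in V$ we have $(Bu)_{e^\pm}-\gamma_{e^\pm}=\pm r_e(y')/\sigma_e$, so $\rho\phi_0(u)=\mathrm{gap}_0(y',x)$. In particular $\phi_0(0)\le R$. Also $\rho\langle B^\top\chi,u\rangle=\langle x'-x,A(y'-y)\rangle$. Hence $x'$ is feasible exactly when $B^\top\chi\perp V$. In that case $\rho\gamma^\top\chi=\langle c,x'-x\rangle$, and

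$$
\mathrm{gap}_0(y',x')=\rho\big(\phi_0(u)+\gamma^\top\chi\big). \tag{17}
$$

Checking the cases $|r_e|\le\sigma_e$ and $|r_e|>\sigma_e$ also gives

$$
\rho\phi_{-1}(0)=\sum_e\big[(\kappa_e-x_e)(\sigma_e+r_e)_++(\kappa_e+x_e)(\sigma_e-r_e)_+\big]\le2\,\mathrm{gap}_\sigma(y,x)\le2\Gamma. \tag{18}
$$

**Step 2: Assumption (5) holds.** Let $(y^\star,x^\star)$ be optimal. Both $\mathrm{gap}_0(y,x)$ and $\mathrm{gap}_0(y^\star,x)$ are at most $\Gamma$. Therefore

$$
\sum_e\xi_e|r_e|\le\Gamma,\qquad\sum_e\xi_e\big|(A(y^\star-y))_e\big|\le2\Gamma.
$$

Define $u^\star$ by taking $y'=y^\star$ and letting $t_H$ be a median of $y^\star-y$ on $\mathcal V_H$. Integrating (7) over the level sets of $y^\star-y$ gives

$$
\sum_{e\in H}\xi_e\big|(A(y^\star-y))_e\big|\ge\frac\rho{\sigma_H}\sum_{i\in\mathcal V_H}|y_i^\star-y_i-t_H|.
$$

Summing over clusters, $\|u^\star\|_1\le2R$.

For the flow, set $\operatorname{sgn}0=1$. Every $|x_e'|\le\kappa_e$ satisfies

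$$
\kappa_e\max(|r_e|,\sigma_e)-x_e'r_e\ge\tfrac12\sigma_e|x_e'-\kappa_e\operatorname{sgn}r_e|.
$$

This is immediate if $|r_e|\ge\sigma_e$. For $0\le r_e<\sigma_e$ it reduces to $\kappa_e+x_e'(1-2r_e/\sigma_e)\ge0$, and negative $r_e$ is symmetric. Apply it to $x$ and to $x^\star$, noting that $\mathrm{gap}_\sigma(y,x^\star)\le\mathrm{gap}_\sigma(y,x)\le\Gamma$. We get $\sum_e\sigma_e|x_e^\star-x_e|\le4\Gamma$. Represent $x^\star$ by a vector $\chi^\star$ that uses at most one arc per edge. Then $\|\chi^\star\|_1\le4R$, and (17) completes (5).

**Step 3: Projections.** The subspace $V$ is the range of a matrix $W$ that acts on the coefficients of $y'-y$ in $Z$ and on the numbers $t_H$. Both $W$ and $W^\top$ can be applied in $O(R)$ operations. If $u=0$, then $A(y'-y)=0$. So $W$ has full column rank because $AZ$ does, and it has at most $R$ columns.

Apply (R1) to $W^\top W$. Each use of $P=W(W^\top W)^{-1}W^\top$ then costs $\tilde O(R^{3/2})$ operations and also returns the corresponding $y'$. Theorem 3.1 now gives (6) within the stated cost.

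**Step 4: Restoring feasibility.** Put $\vartheta=4\delta$. The indicator of each cluster lies in $V$ and in the kernel of $B$. So the demand $(1-\vartheta)(\lambda-B^\top\chi)/\vartheta$ sums to zero on each cluster. Its entries are at most $1/4$ in absolute value.

Give edge $e$ the undirected capacity $\sigma_e\xi_e/\rho$. Delete capacities below $1/(2N)$, and reduce those above $R$ to $R$. By (7), every cut $I$ of a cluster still has capacity at least $\frac12\min(|I|,|\mathcal V_H\setminus I|)$. By the max-flow min-cut theorem the demand can be routed with congestion $1/2$, so (R3) routes it within the capacities. The resulting arc vector $\chi^\circ$ satisfies $0\le\chi^\circ\le\bar\chi$ and $\gamma^\top\chi^\circ\le\sum_e\xi_e|r_e|/\rho\le R$.

Let $u^+=(1-\vartheta)u$ and $\chi^+=(1-\vartheta)\chi+\vartheta\chi^\circ$. Then $B^\top\chi^+=(1-\vartheta)\lambda\perp V$. On each arc,

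$$
(Bu^+)_a-\gamma_a\le(1-\vartheta)\big((Bu)_a-\gamma_a-\delta\big)+\vartheta(1-\gamma_a).
$$

With (18), this gives $\phi_0(u^+)\le(1-\vartheta)\phi_\delta(u)+2\vartheta R$. By (6) and (17), the corresponding feasible pair has gap at most $\rho(\delta+3\vartheta)R=13\delta\Gamma$. ∎

### B.5 Proof of Proposition 4.3

**Step 1: The split instance has a certificate.** The weights of the copies of $e$ sum to $\kappa_e$. Divide $x_e$ among them in proportion to their weights, and give them the cluster and width of $e$. This preserves $\langle c,x\rangle$ and the unused capacity of every cut. It increases $\mathrm{gap}_\sigma$ by at most $\sum_l\xi_ls_l=L\omega$ per split edge, and so by at most $L\Omega\le\Gamma$ in total.

We thus have a $(2\Gamma,2R)$-certificate. Proposition 4.2 with $\delta=\Theta(1/L)$ reaches gap $\Omega/16$ in $\tilde O(d(d+b))$ operations.

**Step 2: The merged pair.** Fix $e\in E'$ and write $r=r_e(y')$. Let $x^\pm$ be the flows on the copies with offsets $c_e\pm s_l$, and put $x_l=x^++x^-$. Since $|x^\pm|\le\xi_l/2$, we have $x^+-x^-\ge|x_l|-\xi_l$. The two copies therefore contribute

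$$
\xi_l\max(|r|,s_l)-x_lr+s_l(x^+-x^-)\ \ge\ \xi_l(|r|-s_l)_++s_l|x_l|-x_lr \tag{19}
$$

to the gap. The right side is at least $\xi_l|r|-x_lr-\omega$. Summing, the merged pair satisfies $\mathrm{gap}_0(y',x')\le(L+1/16)\Omega$ in the original instance.

**Step 3: Good edges.** All contributions to the gap are nonnegative, so at least $3|E'|/4$ edges are good. For the chosen $L$,

$$
\kappa_e|r|\le\mathcal E(y')\le\mathcal E(0)+\Gamma\le2\Gamma_0\le2^{L-1}\omega=\kappa_es_L/2.
$$

So the index $l$ in line 3 of Algorithm 2 exists. For a good edge, (19) gives $s_l|x_l|/2\le\omega/4$, that is, $|x_l|\le\xi_l/2$. Hence $\kappa_e-|x_e'|\ge\xi_l/2$.

If $l>1$, minimality gives $|r|>s_l/4\ge\sigma_e'$. If $l=1$, then $\kappa_e\sigma_e'\le\omega/2$. Since $\sigma_e'\ge s_l/8$, in both cases

$$
\sigma_e'(\kappa_e-|x_e'|)\ge\omega/16,\qquad\kappa_e(\sigma_e'-|r|)_+\le\omega/2. \tag{20}
$$

The recorded triple thus has $\mathrm{gap}_{\sigma'}\le(L+1)\Omega=\Gamma/2$.

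**Step 4: Clusters.** Because $\kappa_e\in[1/\bar c,\bar c]$, the widths of good edges take at most $2L$ values. The graphs in line 4 have at most $2|E'|$ edges in total, loops included. So (R2) cuts at most $|E'|/4$ edges, and at least half of $E'$ is clustered. There are therefore at most $J$ rounds, and $\sum_H|\mathcal V_H|\le2LJd\le R$.

Every non-isolated vertex of these graphs has degree at least $|E'|/(2Ld)$. By (R2) and (20), each cut $I$ of a new cluster satisfies

$$
\sigma_H'\sum_{e\in\partial_HI}(\kappa_e-|x_e'|)\ge\frac{\varphi\Omega}{32Ld}\min\big(|I|,|\mathcal V_H\setminus I|\big).
$$

**Step 5: Averaging.** By convexity, the averaged triple has $\mathrm{gap}_\sigma\le\Gamma/2$. Each edge has positive width in exactly one round, so the averaged width is constant on clusters. Both the width and the unused capacity of an edge are at least $1/J$ times their values in that round. Since

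$$
\frac{\varphi\Omega}{32J^2Ld}=\frac{\Gamma/2}{R},
$$

condition (7) holds at level $\Gamma/2$.

**Step 6: The first certificate.** Run the rounds with $\Omega=\Gamma_0/(L+1)$. In place of solving a split instance, take $(y',x')=(0,0)$ and declare all of $E'$ good. Let $\sigma_e'$ be the largest power of two that is at most $\omega/(2\kappa_e)$. Then (20) holds, and $\mathrm{gap}_{\sigma'}\le\mathcal E(0)+\Omega/2\le\Gamma_0$. Steps 4 and 5 give a $(\Gamma_0,R)$-certificate. ∎

### B.6 Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

Consider a regression problem produced by Proposition 2.2. It has $b=\tilde O(d)$. By Proposition 4.3, $\tilde O(1)$ scaling steps give a certificate whose level is below the required accuracy, and each step costs $\tilde O(d^2)$ operations. By weak duality, the point $y$ of that certificate has the required accuracy. This proves Theorem 5.1. Theorem 5.2 then follows from Proposition 2.1.

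For Corollary 5.3, take $\pi$ uniform and $\eta=\tau=\varepsilon/(4\log(2n))$. Every relative entropy in (1) lies in $[0,\log n]$, so $F_0\le F\le F_0+\varepsilon/2$. Compute $v$ with $\mathrm{KL}(v^\star,v)\le\varepsilon^2/2$. Pinsker's inequality gives $\|v-v^\star\|_1\le\varepsilon$. As the costs lie in $[0,1]$, the function $F_0$ is $\frac12$-Lipschitz in $\ell_1$. Hence $F_0(v)\le F(v^\star)+\varepsilon/2\le\min F_0+\varepsilon$. ∎

### B.7 Proof of Proposition 5.4

Index both supports by $\{1,\dots,r\}\times\{\pm1\}$, and take $\pi$ uniform. Define

$$
\mathsf S_{(i,s),(j,t)}=\frac{1+st\,\mathsf M_{ji}/3}{2r},\qquad\mu_{(j,t)}=\frac{1+t\,\mathsf b_j/3}{2r},\qquad C=\log\tfrac43-\log(2r\mathsf S),
$$

where the logarithm acts entrywise. The matrix $\mathsf S$ is row-stochastic, and the entries of $C$ lie in $[0,\log2]$. Since $\|\mathsf b\|_\infty\le1$, the vector $\mu$ is a positive probability vector. With $x(v)_i=v_{(i,1)}-v_{(i,-1)}$ we have

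$$
\|\mathsf S^\top v-\mu\|_1=\|\mathsf Mx(v)-\mathsf b\|_1/(3r).
$$

For a coupling $X$ of $v$ and $\mu$,

$$
\langle C,X\rangle+\mathrm{KL}(X,v\mu^\top)=c_0+\mathrm{KL}\big(X,\operatorname{diag}(v)\mathsf S\big),
$$

where $c_0$ depends on neither $X$ nor $v$. Passing to column sums gives $\mathrm{OT}_{1,1}(v,\mu)\ge c_0+\mathrm{KL}(\mu,\mathsf S^\top v)$. If $\mathsf S^\top v=\mu$, then the transport value equals $c_0$.

By hypothesis some $v^\circ\in\Delta_{2r}$ satisfies $\mathsf Mx(v^\circ)=\mathsf b$. The inequality $F(v^\star)\le F(v^\circ)$ then gives $\mathrm{KL}(\mu,\mathsf S^\top v^\star)\le\tau\log(2r)$. Finally, $\mathsf S^\top$ does not increase $\ell_1$ norms, so two applications of Pinsker's inequality give

$$
\|\mathsf S^\top v-\mu\|_1\le\sqrt{2\tau\log(2r)}+\sqrt{2\varepsilon}.
$$

Multiplying by $3r$ proves the claim. ∎
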